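# A Short Proof of the Fast Rate for Distributional Off-Policy Evaluation with Deep Quantile Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang, Wang, Jiao and Zhou (2026) bound the Wasserstein error of deep quantile process regression for off-policy evaluation by $N^{-\beta/(2\beta+d)}$, up to logarithmic factors. We give a short proof of their theorem, with smaller powers of the logarithm. An inequality between two real numbers replaces their local Rademacher analysis, and a coupling replaces their duality arguments. The only quoted results are two deterministic facts about ReLU networks. Separately, we show that their curvature assumption fails at extreme quantile levels, and that our proof works under a Lipschitz condition on the quantile function instead.

## 1 Introduction

Off-policy evaluation (OPE) asks how well a policy would perform, given data generated by another policy. Its distributional version targets the law of the discounted return, which describes risk as well as average performance (Bellemare et al., 2017; Wu et al., 2023). One way to represent this law is a network that takes the quantile level as an input (Dabney et al., 2018).

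Kuang et al. (2026), cited below as [KWJZ], analyze such a method under the name DQPOPE. Their main result, Theorem 4.12, gives the whole return distribution the usual nonparametric rate for a mean. Their proof uses the Ledoux–Talagrand contraction principle, Talagrand's concentration inequality, sub-root fixed points, a comparison of empirical and population local Rademacher complexities, an entropy integral, and Kantorovich duality. We know of no other proof. The argument here uses none of these tools.

- **A direct proof of the fast rate.** We bound one exponential moment by swapping sample points with independent copies. The variance term is placed on the copies alone, so empirical and population norms never have to be compared. Sections B–D contain the whole argument.
- **Slightly sharper bounds.** Counting sign patterns directly lowers the factor $(\log n)^3$ in the one-step error to $(\log n)^{5/2}$. It also removes any size requirement on the constant in the localization radius.
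- **A repair of the curvature assumption.** The lower curvature bound in [KWJZ] cannot hold for large $n$. Our proof does not exploit this defect, and it gives the same rate with that bound replaced by a condition that is automatic when $\beta\ge1$.

## 2 Problem Setup and Notations

**Notations.** Write $y_+=\max\{y,0\}$. The distance $\mathcal W_1$ between two laws on $\mathbb R$ is the infimum of $\mathbb E|Z-Z'|$ over their couplings. It is attained by evaluating both quantile functions at one uniform variable. For families of laws $\eta(x),\eta'(x)$ and a probability measure $\lambda$, put
$$\overline{\mathcal W}_{1,\lambda}(\eta,\eta')=\big(\mathbb E_{X\sim\lambda}\,\mathcal W_1^2(\eta(X),\eta'(X))\big)^{1/2}.$$

**Markov Decision Processes.** State–action pairs are encoded as $x\in[0,1]^{d-1}$. From $x$, the process produces a reward $R$ with $|R|\le R_{\max}$, and a next pair $X'\sim Q(x,\cdot)$ whose action follows the target policy $\pi$. For a discount factor $\gamma\in(0,1)$, let $(\mathcal T^\pi\eta)(x)$ be the law of $R+\gamma Z$, where $Z\sim\eta(X')$ given $(R,X')$. The law $\eta^\pi$ of the discounted return satisfies $\mathcal T^\pi\eta^\pi=\eta^\pi$. If $\nu$ is the law of the initial pair, the discounted occupancy measure is
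$$d^\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\nu Q^k.$$

**Off-policy evaluation.** The data are $N$ independent transitions whose starting pairs have law $\mu$. Boldface denotes the mixture $\boldsymbol\eta=\mathbb E_{X\sim\nu}\,\eta(X)$, and the target is $\boldsymbol\eta^\pi$. The norm $\|\cdot\|$ is that of $L_2(\widetilde\mu)$, where $\widetilde\mu=\mu\times\mathrm{Unif}(0,1)$.

## 3 Deep Quantile Process Regression-based Off-Policy Evaluation (DQPOPE)

The algorithm of [KWJZ] splits the data into $T$ batches of size $n=N/T$ and starts from a member $\widehat f_0$ of a network class $\mathcal F$. At step $t$, each transition in batch $t$ receives a next action drawn from $\pi$ and two independent uniform variables $\tau_i,\tau_i'$. The update is
$$Y_i=R_i+\gamma\widehat f_{t-1}(X_i',\tau_i'),\qquad \widehat f_t\in\arg\min_{f\in\mathcal F}\widehat{\mathcal L}_t(f),\qquad \widehat{\mathcal L}_t(f)=\frac1n\sum_{i=1}^n\rho_{\tau_i}\big(Y_i-f(X_i,\tau_i)\big).$$
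The check loss $\rho_\tau(y)=y(\tau-\mathbf 1\{y\le0\})$ is convex and 1-Lipschitz. The estimate $\widehat\eta_t(x)$ is the law of $\widehat f_t(x,\tau)$ for uniform $\tau$. We do not need $\widehat f_t$ to be monotone in $\tau$.

Given the earlier batches, the triples $Z_i=(X_i,\tau_i,Y_i)$ are i.i.d. copies of a triple $Z=(X,\tau,Y)$, and $Y$ has law $(\mathcal T^\pi\widehat\eta_{t-1})(x)$ given $X=x$. Let $f_t^*(x,\cdot)$ be the quantile function of that law. Under the same conditioning, define
$$h_f(Z)=\rho_\tau(Y-f(X,\tau))-\rho_\tau(Y-f_t^*(X,\tau)),\qquad \mathcal E_t(f)=\mathbb E\,h_f(Z).$$
The one-step Bellman error is $\widehat\varepsilon_t=\overline{\mathcal W}_{1,\mu}(\widehat\eta_t,\mathcal T^\pi\widehat\eta_{t-1})$. Coupling the two laws through $\tau$ gives
$$\widehat\varepsilon_t^{\,2}\le\mathbb E_{X\sim\mu}\Big(\int_0^1|\widehat f_t-f_t^*|(X,\tau)\,d\tau\Big)^2\le\|\widehat f_t-f_t^*\|^2.\tag{1}$$

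## 4 Theoretical Results

**Definition 4.1 (ReLU networks).** $\mathcal F(W,L)$ consists of the functions $[0,1]^d\to[-F,F]$ computed by ReLU networks with $L$ hidden layers of width at most $W$. The weights are unrestricted. Write $\mathcal F=\mathcal F(W,L)$ and $C_{F,R}=F+R_{\max}$.

**Definition 4.2 (Hölder class).** Let $\beta>0$ and $s=\lceil\beta\rceil-1$. The class $\mathcal G$ consists of the functions on $[0,1]^d$ with
$$\max_{|\alpha|\le s}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=s}\sup_{v\ne w}\frac{|\partial^\alpha f(v)-\partial^\alpha f(w)|}{\|v-w\|_2^{\beta-s}}\le H.$$

**Assumption 4.3 (Coverage).** For all $\eta,\eta'$, we have $\overline{\mathcal W}_{1,d^\pi}(\eta,\mathcal T^\pi\eta')\le C_\mu\overline{\mathcal W}_{1,\mu}(\eta,\mathcal T^\pi\eta')$.

**Assumption 4.4 (Bellman completeness).** For each $t\le T$, we have $f_t^*\in\mathcal G$.

**Assumption 4.5 (Local strong convexity and smoothness).** Let $b_n=C_b(\log n)^6n^{-2\beta/(2\beta+d)}$ with $C_b>0$. There are constants $c_0'\ge c_0>0$ such that
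$$c_0\|f-f_t^*\|^2\le\mathcal E_t(f)\le c_0'\|f-f_t^*\|^2\tag{2}$$
whenever $t\le T$, $\|f-f_t^*\|^2\le b_n$, and $f$ is a convex combination of two members of $\mathcal F$.

**Remark 1.** These are Assumptions 4.3, 4.4 and 4.10 of [KWJZ], in the form used by their proof. We also take $F\ge H$, which is implicit in their approximation lemma. They print (2) for $f\in\mathcal F$, but apply it to convex combinations in proving their Lemma E.5. Section 4.3 shows that the theorem also holds with the assumption as printed.

The architecture is theirs. Take positive integers $U,V$ with $UV=\lfloor n^{d/(4\beta+2d)}\rfloor$, and set
$$W_0=38(s+1)^2d^{s+1}U\lceil\log_2(8U)\rceil,\qquad L_0=21(s+1)^2V\lceil\log_2(8V)\rceil.$$
We allow any $W_0+2\le W\le C_1W_0$ and $L_0+1\le L\le C_1L_0$, where $C_1$ is a fixed absolute constant.

### 4.1 Preliminary Results

The first lemma reduces the problem to a single regression step.

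**Lemma 4.6 (Error propagation).** Under Assumption 4.3,
$$\mathcal W_1(\boldsymbol\eta^\pi,\widehat{\boldsymbol\eta}_T)\le\frac{2C_\mu}{(1-\gamma)^{3/2}}\max_{1\le t\le T}\widehat\varepsilon_t+\frac{\gamma^TC_{F,R}}{1-\gamma}.$$

The second lemma contains all the empirical process theory that we need. Fix $t$ and condition on the earlier batches. Call $f$ *$B$-regular* if it satisfies the Bernstein condition $\mathbb E h_f^2\le B\,\mathcal E_t(f)$.

**Lemma 4.7 (Oracle inequality).** Let $n\ge\max\{44,3WL\}$, $B\ge F$ and $u>0$, and fix a $B$-regular $\bar f\in\mathcal F$. With probability at least $1-2e^{-u}$, every $B$-regular $f\in\mathcal F(2W,L)$ with $\widehat{\mathcal L}_t(f)\le\widehat{\mathcal L}_t(\bar f)$ satisfies
$$\mathcal E_t(f)\le3\,\mathcal E_t(\bar f)+64B\,\frac{96W^2L^2\log n+u}{n}.$$

### 4.2 Fast Rate

Put $\kappa=d/(2\beta+d)$ and
$$r_n=(s+1)^4d^{\,s+(\frac\beta2\vee1)}(\log n)^{5/2}\,n^{-\frac{\beta}{2\beta+d}}.$$

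**Theorem 4.8.** Suppose that Assumptions 4.4 and 4.5 hold. For sufficiently large $n$ and each $t\le T$, with probability at least $1-2\exp(-n^\kappa\log n)$,
$$\overline{\mathcal W}_{1,\mu}(\widehat\eta_t,\mathcal T^\pi\widehat\eta_{t-1})\le Cr_n,\tag{3}$$
where $C$ depends only on $F,c_0,c_0'$.

Suppose also that Assumption 4.3 holds and that $\xi\log N\le T=\mathcal O(\log N)$ for some $\xi>0$. For sufficiently large $N$, with probability at least $1-\exp(-(N/\log N)^\kappa)$,
$$\mathcal W_1(\boldsymbol\eta^\pi,\widehat{\boldsymbol\eta}_T)\le\frac{C_\mu^{1/2}}{(1-\gamma)^{3/2}}(\log N)^3N^{-\frac\beta{2\beta+d}}+\frac{N^{\xi\log\gamma}\,C_{F,R}}{1-\gamma}.\tag{4}$$

This implies both parts of Theorem 4.12 of [KWJZ]. Their version has $(\log n)^3$ in (3), $(\log N)^4$ in (4), and the larger last term $N^{(\xi\log\gamma)/2}C_{F,R}(1-\gamma)^{-3/2}$.

### 4.3 The Curvature Assumption

The proof of Theorem 4.8 does not use this subsection. Overestimating the $\tau$-quantile by $\Delta$ costs at most $(1-\tau)\Delta$ in expected check loss. The risk is therefore too flat near $\tau=1$, and likewise near $\tau=0$, for the lower bound in (2).

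**Proposition 4.9.** Suppose that Assumption 4.4 holds, and fix $c_0,c_0',C_b$. For all sufficiently large $n$, (2) fails for some $f\in\mathcal F$ with $\|f-f_t^*\|^2\le b_n$.

Taken literally, then, Theorem 4.12 of [KWJZ] and Theorem 4.8 hold vacuously. The next result shows that the rate and the method survive when the lower bound is removed.

**Theorem 4.10.** Replace Assumption 4.5 by the following two conditions, for every $t\le T$:

1. The upper bound in (2) holds for all $f\in\mathcal F$ with $\|f-f_t^*\|^2\le b_n$.
2. Each $f_t^*(x,\cdot)$ is $\Lambda$-Lipschitz.

Then both conclusions of Theorem 4.8 hold, with $C$ depending only on $F,\Lambda,c_0'$.

When $\beta\ge1$, condition 2 follows from Assumption 4.4 with $\Lambda=F$. In that range, Theorem 4.10 proves the theorem of [KWJZ] from a subset of its printed hypotheses. When $\beta<1$, Theorem 4.8 covers the hypotheses as they use them, and Proposition 4.9 covers them as printed.

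For one regression step, both conditions hold if, for example, $Y$ is a smooth function of $X$ plus independent uniform noise. We make no claim about which decision processes satisfy Assumption 4.4 at every step.

## 5 Conclusion

The fast rate for DQPOPE follows from one exponential moment bound, convexity along a segment, and a coupling. The lower curvature bound serves only to control the second moment of the excess loss and the Wasserstein error. For a Lipschitz quantile function, the check loss provides both controls by itself.

# SUPPLEMENTARY MATERIAL

Section A credits the techniques used. Sections B–D prove Theorem 4.8, Section E proves the results of Section 4.3, and Section F states the two quoted facts. In Sections C–E, when working on a single step, we condition on the earlier batches and drop the index $t$.

## A Related Work

**Fast rates.** Oracle inequalities like Lemma 4.7 are classical, and our proof adapts known ideas. Swapping with a second sample goes back to Vapnik and Chervonenkis (1971). Lee et al. (1996) used symmetrization to obtain fast rates for networks under squared loss. Exponential moment versions appear in Catoni (2007) and, under a Bernstein condition, in Grünwald et al. (2021).

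The negative quadratic term is the offset of Liang et al. (2015); see also Zhivotovskiy and Hanneke (2016) and Duan et al. (2023). For high-probability bounds, Liang et al. assume a lower isometry property, while Kanade et al. (2024) use contraction and an exponential Efron–Stein inequality. In our setting, the asymmetric inequality (5) makes those steps unnecessary. Localizing a convex loss along a segment is standard. It appears in Chinot et al. (2018) and in [KWJZ].

**Error propagation.** Lemma 4.6 follows the scheme of Munos and Szepesvári (2008), Wu et al. (2023) and [KWJZ]. Its coupling is the one behind the contraction property in Bellemare et al. (2017).

**The check loss.** Section E starts from a form of the identity of Knight (1998). Variance bounds at a fixed quantile level are due to Steinwart and Christmann (2011). Inequality (10) adapts to nonmonotone functions the link between the integrated check loss and the continuous ranked probability score (Gneiting and Ranjan, 2011).

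## B Proof of Lemma 4.6

Let
$$e_t(x)=\mathcal W_1(\widehat\eta_t(x),\eta^\pi(x)),\qquad \delta_t(x)=\mathcal W_1\big(\widehat\eta_t(x),(\mathcal T^\pi\widehat\eta_{t-1})(x)\big).$$
Couple $(\mathcal T^\pi\widehat\eta_{t-1})(x)$ with $\eta^\pi(x)=(\mathcal T^\pi\eta^\pi)(x)$ by using the same $(R,X')$ and the quantile coupling at $X'$. With the triangle inequality, this gives $e_t\le\delta_t+\gamma Qe_{t-1}$. Coupling the two mixtures through their initial pair and iterating,
$$\mathcal W_1(\boldsymbol\eta^\pi,\widehat{\boldsymbol\eta}_T)\le\nu e_T\le\sum_{k=0}^{T-1}\gamma^k\,\nu Q^k\delta_{T-k}+\gamma^T\|e_0\|_\infty.$$
Here $\|e_0\|_\infty\le F+R_{\max}/(1-\gamma)\le C_{F,R}/(1-\gamma)$. Since $(1-\gamma)\gamma^k\nu Q^k\le d^\pi$, the Cauchy–Schwarz inequality and Assumption 4.3 give
$$\gamma^k\,\nu Q^k\delta_t\le\frac{\gamma^{k/2}}{\sqrt{1-\gamma}}\|\delta_t\|_{L_2(d^\pi)}\le\frac{\gamma^{k/2}}{\sqrt{1-\gamma}}\,C_\mu\widehat\varepsilon_t.$$
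Finally, $\sum_{k\ge0}\gamma^{k/2}\le2/(1-\gamma)$. ∎

## C Proof of Lemma 4.7

*Step (i): Two numbers.* Let $\psi(a,b)=b-8b^2-a$. For $|a|,|b|\le1/8$,
$$\frac{e^{\psi(a,b)}+e^{\psi(b,a)}}2=e^{-4(a^2+b^2)}\cosh\big((b-a)(1-4a-4b)\big)\le1.\tag{5}$$
Indeed, $|1-4a-4b|\le2$ and $\cosh y\le e^{y^2/2}$, so the hyperbolic cosine is at most $e^{2(b-a)^2}\le e^{4(a^2+b^2)}$.

*Step (ii): Finitely many networks.* Fix $2n$ points $(x,\tau)$. For $f\in\mathcal F(2W,L)$, record whether $f(x,\tau)-z>0$ at each of these points and each $z=jF/n$ with integer $-n\le j<n$.

This record is a sign pattern on $4n^2$ inputs of a ReLU network in which the extra input $z$ feeds the output unit. That network has $\ell=L+1$ layers and, since $W\ge d$, it has $p\le6W^2\ell$ parameters. As $p\ell\le24W^2L^2\le4n^2$, Fact F.2 bounds the number of records by
$$(16en^2\ell)^{p\ell}\le M:=n^{96W^2L^2}.$$
Two networks with the same record differ by at most $F/n$ at each of the $2n$ points.

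*Step (iii): Swapping.* Put $g_f=(h_f-h_{\bar f})/(32B)$, so that $|g_f|\le1/16$. Take an independent copy $Z_1',\dots,Z_n'$ of the sample, and define
$$S_f=\sum_{i=1}^n\psi\big(g_f(Z_i),g_f(Z_i')\big).$$
Suprema below run over $\mathcal F(2W,L)$. They are measurable because this class is separable in the uniform norm.

Swap each pair $(Z_i,Z_i')$ independently with probability $1/2$. This preserves the joint law. Condition on the $2n$ points before swapping, and choose one representative network for each record. By (5), $e^{S_f}$ has mean at most $1$ over the swaps for each representative.

Replacing any $f$ by its representative changes each value of $g_f$ by at most $1/(32n)$. Since $|\partial_a\psi|+|\partial_b\psi|\le4$ on $[-1/8,1/8]^2$, it changes $S_f$ by at most $1/8$. Hence
$$\mathbb E\sup_fe^{S_f}\le e^{1/8}M\le2M.$$
Jensen's inequality, applied to the second sample, now gives
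$$\mathbb E\exp\sup_f\Big\{n\,\mathbb Eg_f-8n\,\mathbb Eg_f^2-\sum_{i=1}^ng_f(Z_i)\Big\}\le2M.$$
By Markov's inequality, with probability at least $1-2e^{-u}$, every $f\in\mathcal F(2W,L)$ satisfies
$$\mathbb Eg_f\le\frac1n\sum_{i=1}^ng_f(Z_i)+8\,\mathbb Eg_f^2+\frac{\log M+u}n.\tag{6}$$

For $f$ as in the lemma, the empirical mean in (6) is nonpositive, and $\mathbb E(h_f-h_{\bar f})^2\le2B(\mathcal E(f)+\mathcal E(\bar f))$. Multiplying (6) by $32B$ yields
$$\mathcal E(f)-\mathcal E(\bar f)\le\tfrac12\big(\mathcal E(f)+\mathcal E(\bar f)\big)+32B\,\frac{\log M+u}n,$$
which rearranges to the claim. ∎

## D Proof of Theorem 4.8

Set $u=n^\kappa\log n$. Our choice of architecture gives $WL\le C(s+1)^4d^{s+1}n^{\kappa/2}(\log n)^2$ with $C$ absolute. Thus $3WL\le n$ for large $n$, and
$$\frac{96W^2L^2\log n+u}n\le Cr_n^2,\qquad r_n^2=o(b_n).\tag{7}$$

*Bounding the approximation error.* For large $n$, Fact F.1 provides a network $\phi$ with $|\phi-f^*|\le r_n/2$ outside $\Omega_\omega$. These sets decrease to the empty set as $\omega\downarrow0$, so we may choose $\omega$ with $4F^2\widetilde\mu(\Omega_\omega)\le r_n^2/2$. One more layer computes $\bar f=\operatorname{clip}(\phi)$, where
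$$\operatorname{clip}(y)=(y+F)_+-(y-F)_+-F.$$
Any remaining layers can compute the identity. Since $|f^*|\le F$, we obtain $\bar f\in\mathcal F$ with
$$\|\bar f-f^*\|^2\le r_n^2<b_n,\qquad \mathcal E(\bar f)\le c_0'r_n^2,\tag{8}$$
where the last inequality is the upper bound in (2).

*Bounding the stochastic error.* For $\alpha\in[0,1]$, let $f_\alpha=(1-\alpha)\bar f+\alpha\widehat f\in\mathcal F(2W,L)$ and $q(\alpha)=\|f_\alpha-f^*\|^2$. Convexity and the optimality of $\widehat f$ give $\widehat{\mathcal L}(f_\alpha)\le\widehat{\mathcal L}(\bar f)$.

Put $B=\max\{F,1/c_0\}$. If $q(\alpha)\le b_n$, then $\mathbb Eh_{f_\alpha}^2\le q(\alpha)\le B\,\mathcal E(f_\alpha)$, so $f_\alpha$ is $B$-regular. In particular, $\bar f$ is $B$-regular. On the event of Lemma 4.7, the bounds (2), (7) and (8) therefore give, for every $\alpha$,
$$q(\alpha)\le b_n\quad\Longrightarrow\quad q(\alpha)\le\mathcal E(f_\alpha)/c_0\le Cr_n^2<b_n,$$
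provided $n$ is large. Here $C$ depends only on $F,c_0,c_0'$.

The continuous function $q$ starts below $b_n$ and never equals $b_n$. Hence $q(1)<b_n$, and so $q(1)\le Cr_n^2$. By (1), this proves (3). None of the constants or thresholds depends on $t$ or on the earlier batches, so the probability bound also holds unconditionally.

*Combining the steps.* With $n=N/T$, (3) holds for all $t\le T$ outside an event of probability at most $2Te^{-u}$. For large $N$, this is at most $\exp(-(N/\log N)^\kappa)$. Since $\beta/(2\beta+d)<1/2$,
$$r_n=o\big((\log N)^3N^{-\beta/(2\beta+d)}\big).$$
Thus $2C_\mu Cr_n\le C_\mu^{1/2}(\log N)^3N^{-\beta/(2\beta+d)}$ for large $N$. Lemma 4.6 and $\gamma^T\le N^{\xi\log\gamma}$ give (4). ∎

**Remark 2.** The last threshold on $N$ depends on $C_\mu$. The proof in [KWJZ] applies the coverage assumption with $C_\mu^{1/2}$ in place of $C_\mu$. Under that normalization, Lemma 4.6 gives $C_\mu^{1/2}$ directly and the dependence disappears.

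## E Further Discussions on Assumptions

Let $|f|\le F$ and $\Delta=f-f^*$. Let $I(x,\tau)$ be the interval between $f^*(x,\tau)$ and $f(x,\tau)$, and let $G_x$ be the distribution function of $Y$ given $X=x$. Integrating the derivative of the check loss gives
$$h_f=\int_{f^*}^{f}\big(\mathbf 1\{Y\le z\}-\tau\big)\,dz,\qquad J(x,\tau):=\mathbb E[h_f\mid x,\tau]=\int_{I(x,\tau)}|G_x(z)-\tau|\,dz.\tag{9}$$
The second identity holds because $G_x\ge\tau$ above $f^*(x,\tau)$ and $G_x\le\tau$ below it.

### E.1 Proof of Proposition 4.9

Suppose that (2) holds for all $f\in\mathcal F$ with $\|f-f^*\|^2\le b_n$. Take $\phi$ and $\bar f$ as in (8), and put $\delta=b_n/(16F^2)$, which is below $1/2$ for large $n$. The two spare neurons in each layer show that
$$f^{(k)}=\operatorname{clip}\big(\phi+k(\tau-1+\delta)_+-k(\delta-\tau)_+\big)\in\mathcal F.$$
Moreover, $\|f^{(k)}-f^*\|^2\le r_n^2+8F^2\delta\le b_n$. By dominated convergence, (2) also holds for the limit $f$ as $k\to\infty$. This limit equals $-F$ for $\tau<\delta$, equals $F$ for $\tau>1-\delta$, and equals $\bar f$ elsewhere.

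The oscillation of $f^*(x,\cdot)$ is at most $H\le F$. For $\tau<\delta$ we therefore have $|\Delta(x,\tau)|+|\Delta(x,1-\tau)|\ge F$, which gives $\|\Delta\|^2\ge F^2\delta/2$. On the two end intervals, (9) gives $J\le2F\min\{\tau,1-\tau\}$. Consequently,
$$\tfrac12c_0F^2\delta\le\mathcal E(f)\le c_0'r_n^2+2F\delta^2.$$
The right side is $o(\delta)$ by (7), a contradiction for large $n$. ∎

### E.2 Proof of Theorem 4.10

Increase $\Lambda$ if necessary so that $\Lambda\ge2F$.

*Every $f$ with $|f|\le F$ is $3\Lambda$-regular.* For $0<y\le2F$, the Lipschitz condition gives
$$f^*\big(x,\tau+(1-\tau)y/\Lambda\big)\le f^*(x,\tau)+y,\qquad f^*\big(x,\tau-\tau y/\Lambda\big)>f^*(x,\tau)-y.$$
Hence $|G_x(f^*(x,\tau)\pm y)-\tau|\ge\tau(1-\tau)y/\Lambda$. By (9), $\tau(1-\tau)\Delta^2\le2\Lambda J$.

Identity (9) also shows that $h_f=(\theta-\tau)\Delta$ for some $\theta\in[0,1]$. Using $\theta^2\le\theta$,
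$$h_f^2\le\tau(1-\tau)\Delta^2+(1-2\tau)\Delta\,h_f.$$
Thus $\mathbb E[h_f^2\mid x,\tau]\le(2\Lambda+2F)J\le3\Lambda J$, and integration proves the claim.

*The excess risk controls the Wasserstein error.* Fix $x$, and let $m(z)$ be the Lebesgue measure of $\{\tau:z\in I(x,\tau)\}$. For any $c$, the integral of $|c-\tau|$ over a set of measure $m$ is at least $m^2/4$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$\int_0^1J\,d\tau\ge\frac14\int_{-F}^Fm(z)^2\,dz\ge\frac1{8F}\Big(\int_{-F}^Fm(z)\,dz\Big)^2=\frac1{8F}\Big(\int_0^1|\Delta|\,d\tau\Big)^2.\tag{10}$$
With the first inequality in (1), this gives $\widehat\varepsilon_t^{\,2}\le8F\,\mathcal E(\widehat f)$.

The proof of (8) used only the upper bound in (2), at $\bar f\in\mathcal F$. We may therefore apply Lemma 4.7 directly to $\widehat f$, with $B=3\Lambda$. By (7) and (8), $\mathcal E(\widehat f)\le Cr_n^2$, which proves (3). The last step of Section D then gives (4). ∎

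## F Supporting Results

Both facts are deterministic. [KWJZ] rely on the same two theorems, taking the second in its pseudo-dimension form.

**Fact F.1 (Jiao et al., 2023, Theorem 3.3).** Let $g\in\mathcal G$, let $U,V$ be positive integers, and put $K=\lceil(UV)^{2/d}\rceil$. For $0<\omega\le1/(3K)$, let $\Omega_\omega$ be the set of points of $[0,1]^d$ with some coordinate in $\bigcup_{k=1}^{K-1}(k/K-\omega,\,k/K)$. There is a ReLU network $\phi$ of width $W_0$ with $L_0$ hidden layers such that
$$|\phi-g|\le18H(s+1)^2d^{\,s+(\beta\vee1)/2}(UV)^{-2\beta/d}\quad\text{on }[0,1]^d\setminus\Omega_\omega.$$

**Fact F.2 (Bartlett et al., 2019, main upper bound, ReLU case).** Consider a ReLU architecture with $p$ parameters and $\ell$ layers, the last being a single linear output unit. Connections may skip layers. On any $m\ge p\ell$ fixed inputs $v_1,\dots,v_m$, the vector $(\mathbf 1\{f(v_j)>0\})_{j\le m}$ takes at most $(4em\ell)^{p\ell}$ values as the parameters vary.
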